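# The Inverse Theorems for Regularized Classification with Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Learning rates for regularized classification are usually derived from a $K$-functional, which measures how well a bounded kernel reproduces the target. We prove a converse. Suppose that a classifier with a convex loss, a quadratic penalty and an offset has small excess misclassification error for every distribution whose Bayes rule lies in a given class. Then, whatever its prescribed kernel, centers and regularization parameter, the class is separated with a uniform margin in a Hilbert space. Hence either the hinge loss learns the class at a polynomial rate, or no such classifier is uniformly consistent. We also bound the error from below by a factorization norm of the class. For thresholds and parities this gives the exact order of the best rate over all kernels.

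**Key-Words:** Regularized classification, convex loss, inverse theorem, $K$-functional, margin, factorization norm, learning rates.

## 1 Introduction

This paper determines which families of Bayes rules can be learned at a uniform rate by some kernel algorithm with a convex loss.

Let $X$ be a set, $W=\{-1,1\}$ and $Z=X\times W$. To avoid measurability questions, all distributions are discrete. This only strengthens the lower bounds, and the upper bounds extend to general distributions under the usual measurability assumptions. A function $g:X\to W$ is a *Bayes rule* of a distribution $\rho$ on $Z$ if $g(x)(\rho(x,1)-\rho(x,-1))\ge0$ for all $x$. With $\mathrm{sgn}(0)=1$, the excess misclassification error of $f:X\to\mathbb R$ is then

$$\Re(\mathrm{sgn}f)-\Re(g)=\sum_{x:\ \mathrm{sgn}f(x)\ne g(x)}|\rho(x,1)-\rho(x,-1)|.\tag{1}$$

**Definition 1.** A *loss* is a convex function $V:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $V'(0)<0$.

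The hinge loss $V_h(t)=(1-t)_+$ and the $q$-norm, least square, logistic and exponential losses all qualify. Write $\mathcal E_\rho(f)=\int V(wf(x))\,d\rho$. For a sample $z=\{(x_i,w_i)\}_{i=1}^m$, write $\mathcal E_z(f)=\frac1m\sum_iV(w_if(x_i))$.

**Definition 2.** A *scheme* consists of a linear space $\mathcal H$ of functions on $X$, a positive semi-definite quadratic form $\Omega(f)=\Omega(f,f)$ on $\mathcal H$, and a map $z\mapsto f_z$ such that

$$f_z\in\arg\min_{f\in\mathcal H}\{\mathcal E_z(f)+\Omega(f)\}\tag{2}$$

whenever both labels occur in $z$. The scheme *has an offset* if $1\in\mathcal H$ and $\Omega(1)=0$.

Tikhonov regularization is the case $\Omega(f)=\lambda\|f\|_K^2$. The coefficient regularization of Sheng and Xiang [15], with any kernel $K$ and prescribed centers $y_1,\dots,y_m$, is the case

$$\mathcal H=\Big\{f_\alpha=\sum_j\alpha_jK(\cdot,y_j)\Big\},\qquad \Omega(f)=\min\{\lambda m\|\alpha\|_2^2:f_\alpha=f\}.\tag{3}$$

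An unpenalized constant may be added in either case. We assume neither boundedness nor continuity of the kernel.

For a nonempty class $\mathcal G$ of functions $X\to W$, let $\mathcal P(\mathcal G)$ be the set of distributions having a Bayes rule in $\mathcal G$. Put

$$\mathrm{err}_m(\mathcal G)=\sup_{\rho\in\mathcal P(\mathcal G)}E_{z\sim\rho^m}[\Re(\mathrm{sgn}f_z)-\Re(g)].$$

Let $e_m(\mathcal G,V)$ be the infimum of $\mathrm{err}_m(\mathcal G)$ over all schemes with an offset. Thus the kernel, the centers and $\lambda$ may be tailored to $\mathcal G$ and $m$.

In [15] the error of (3) is bounded by a sample error and a $K$-functional. We use the distribution-free $K$-functional

$$\mathcal K(g)=\inf_{f\in\mathcal H}\{\|f-g\|_\infty+\Omega(f)\}.$$

Note that $\mathcal K(1)=0$ for a scheme with an offset, and that $\mathcal K(1)\to0$ as $\lambda\to0$ for Tikhonov regularization with a universal kernel.

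For the hinge loss, [15] obtains an explicit rate by assuming that the Bayes rule itself equals $\int K(x,y)\varphi(y)\,d\rho_X(y)$, with $K$ bounded and $\varphi\in L^2(\rho_X)$. This expresses a sign function as an inner product of bounded vectors, and it looks far stronger than classification should require. We show that a condition of this kind is necessary.

For a real matrix $A$ on $\mathcal G\times X$, let $\gamma_2(A)$ be the infimum of $\sup_g\|v_g\|\sup_x\|u_x\|$ over all Hilbert space factorizations $A(g,x)=\langle v_g,u_x\rangle$. Following [10, 11], put

$$\gamma^a(\mathcal G)=\inf\{\gamma_2(A):1\le g(x)A(g,x)\le a\ \text{ for all }g,x\},\qquad 1\le a\le\infty .$$

Then $1/\gamma^\infty(\mathcal G)$ is the best margin of $\mathcal G$. The norm $\gamma_2$ dominates every entry and is submultiplicative under entrywise products. By compactness of bounded Gram matrices, $\gamma^a(\mathcal G)$ is the supremum of its values over the restrictions to finite subsets of $X$.

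Many classes are known to have no large margin (see [2, 6, 10]). This shows that the usual error bound fails for them, but does not show that the algorithm fails. Lower bounds on the sample size actually needed by arbitrary kernels are known for the square loss risk (see [7, 17]). Kamath, Montasser and Srebro [7] ask whether margin complexity governs that sample size. They observe that a strong misclassification bound by their method would settle an open problem in circuit complexity.

The failure of convex losses under noise in a given linear space is shown in [12], and the dimension of convex reductions is studied in [3]. The closest work is that of Daniely, Linial and Shalev-Shwartz [4], who bound the approximation ratio of every kernel for large margin halfspaces. They assume that the learner nearly minimizes the *surrogate* risk for all distributions. We borrow two of their ideas: a space that cannot interpolate is nearly finite dimensional and can be renormed, and unbalanced classes mixed with pure noise defeat a convex loss. Here the class is arbitrary, and only the misclassification error is assumed small.

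Our main results are as follows.

**Theorem 1.1.** *For every class $\mathcal G$ the following are equivalent.*

*(i) $\liminf_{m\to\infty}e_m(\mathcal G,V)=0$ for some loss $V$.*

*(ii) $\gamma^\infty(\mathcal G)<\infty$.*

*(iii) There are a bounded positive semi-definite kernel $K$ and $C,r>0$ such that, for all $g\in\mathcal G$ and $0<\lambda\le1$,*

$$\inf_{h\in\mathcal H_K}\{\|h-g\|_\infty+\lambda\|h\|_K^2\}\le C\lambda^r.$$

*(iv) $e_m(\mathcal G,V_h)=O(m^{-r})$ for some $r>0$.*

*If these conditions fail, then every scheme satisfies $\mathrm{err}_m(\mathcal G)+\mathcal K(1)\ge c$ for $m\ge m_0$, where $c>0$ and $m_0$ depend only on its loss.*

The quantitative inverse theorem involves the larger quantity $\gamma^a$ with $a$ finite.

**Theorem 1.2.** *For every loss $V$ there are $a<\infty$, $c>0$ and $m_0$ such that, for every class $\mathcal G$, every scheme and every $m\ge m_0$,*

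$$\mathrm{err}_m(\mathcal G)+\mathcal K(1)\ge c\min\Big\{\frac{\gamma^a(\mathcal G)}{\sqrt m},\ \frac1{\log m}\Big\}.\tag{4}$$

*In particular, the right side is a lower bound for $e_m(\mathcal G,V)$.*

The corresponding direct theorem follows by standard methods (see [1, 19]) and is included for comparison.

**Theorem 1.3.** *For every $\mathcal G$, $m$ and $\varepsilon\ge0$,*

$$e_m(\mathcal G,V_h)\le\varepsilon+\frac{8\gamma^{1+\varepsilon}(\mathcal G)}{\sqrt m}.\tag{5}$$

These theorems answer the analogue of the question in [7] for convex losses, deterministic kernels and noisy labels. Noise is essential, since affine functions learn noiseless thresholds. It is also essential that $(\mathcal H,\Omega)$ does not depend on the sample, as Corollary 4.1 shows. The bounds (4) and (5) match for thresholds and parities (Corollaries 4.1 and 4.2). For general classes we leave open the gap between $\gamma^a$ and $\gamma^{1+\varepsilon}$, and whether $1/\log m$ can be replaced by a constant.

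## 2 The Sample Error

We first show that a small misclassification error forces a scheme to have small capacity.

Below, $c,C,C_1,\dots$ are positive constants depending only on $V$. Multiplying $V$ and $\Omega$ by the same number leaves $f_z$ unchanged and changes $\mathcal K(1)$ by a bounded factor. In proving lower bounds we therefore take $V'(0)=-2$.

A scheme restricts to any finite $X_0\subset X$, with the quadratic form $\Omega_0(h)=\inf\{\Omega(f):f|_{X_0}=h\}$. For samples in $X_0$, the function $f_z|_{X_0}$ satisfies (2) for the restricted scheme. Neither $\mathrm{err}_m$ nor $\mathcal K(1)$ increases. In Sections 2 and 3 we may thus work under the following assumption, where $\Delta_0>0$ is a small absolute constant.

**(A)** *$X$ is finite, $N\ge1$ is an integer, $\Delta:=\sqrt{N/m}\le\Delta_0$, $\mathrm{err}_m(\mathcal G)\le\Delta/100$ and $\mathcal K(1)<\Delta$.*

In particular $m\ge\Delta^{-2}$. Let $B$ denote the event that both labels occur, and put

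$$c_0=\frac1{3\cdot10^4V(0)},\qquad k=8N,\qquad\tau=\frac{8N}{c_0\Delta},\qquad\chi(t)=\min\Big\{1,\frac{2t_+}{V(0)}\Big\}.$$

For a finite list $Y=(y_j)$ of points of $X$, repetitions allowed, define on $\mathcal H$

$$\langle f,h\rangle_Y=\sum_jf(y_j)h(y_j)+\tau\Omega(f,h).$$

We say that $Y$ *dominates* $x$ if $|f(x)|\le\|f\|_Y$ for all $f\in\mathcal H$. In that case there is $u_x\in\mathcal H$ with

$$\|u_x\|_Y\le1,\qquad f(x)=\langle f,u_x\rangle_Y\quad(f\in\mathcal H).\tag{6}$$

**Theorem 2.1.** *Assume (A).*

*(i) In every list of $k$ points, some entry is dominated by the other $k-1$ entries.*

*(ii) Some list $Y$ of $k-1$ points dominates every point of $X$.*

*(iii) Let $\rho$ be any distribution. Let $f\in\mathcal H$ depend on $z\sim\rho^m$ and satisfy $\Omega(f)\le V(0)$. Then*

$$E\Big|\int\chi(wf(x))\,d\rho-\frac1m\sum_i\chi(w_if(x_i))\Big|\le C\Delta^{1/4}.\tag{7}$$

The proof rests on two lemmas.

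**Lemma 2.1.** *Under (A), there is no set $S$ of $N$ points such that every function $S\to\{-1,0,1\}$ extends to some $h\in\mathcal H$ with $\Omega(h)\le c_0\Delta$.*

**Proof.** Suppose that $S$ exists. Fix $g\in\mathcal G$ and let $\rho(x,w)=(1+\Delta wg(x))/(2N)$ for $x\in S$. Let $p_x,q_x$ be the empirical frequencies of $(x,1),(x,-1)$. Put

$$d_x=p_x-q_x,\qquad D=\{x\in S:d_x\ne0,\ d_xf_z(x)\le0\}.$$

The variable $mg(x)d_x$ is a sum of $m$ i.i.d. variables with values in $\{-1,0,1\}$. It has mean $1/\Delta$ and variance $\Delta^{-2}(1-1/m)$. Hence

$$E\sum_{x\in S}|d_x|\le2\Delta.\tag{8}$$

A standard normal variable is below $-2$ with probability greater than $0.022$, and $P(B^c)\le2((1+\Delta)/2)^m$. By the Berry–Esseen theorem, for small $\Delta_0$,

$$P\big(B,\ mg(x)d_x\le-1/\Delta\big)\ge1/50.$$

By (1) and (A), $\sum_{x\in S}P(\mathrm{sgn}f_z(x)\ne g(x))\le N/100$. A correctly classified point with $g(x)d_x<0$ belongs to $D$. Therefore

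$$E\Big[1_B\sum_{x\in D}|d_x|\Big]\ge\frac N{100}\cdot\frac1{m\Delta}=\frac\Delta{100}.\tag{9}$$

Now fix a sample in $B$. Choose $h$ equal to $\mathrm{sgn}\,d_x$ on $D$ and to $0$ on $S\setminus D$, with $\Omega(h)\le c_0\Delta$. The convex function $F_x(t)=p_xV(t)+q_xV(-t)$ has $F_x'(0)=-2d_x$. So for $x\in D$, its one-sided derivative at $f_z(x)$ in the direction $h(x)$ is at most $-2|d_x|$. Minimality of $f_z$ gives

$$\sum_{x\in D}|d_x|\le\Omega(f_z,h)\le\sqrt{c_0\Delta\,\Omega(f_z)}.$$

Also $F_x(t)\ge2\min(p_x,q_x)V(0)=F_x(0)-|d_x|V(0)$. Comparing $f_z$ with $0$ in (2) gives $\Omega(f_z)\le V(0)\sum_{x\in S}|d_x|$. By (8), (9) and Jensen's inequality,

$$10^{-4}\Delta^2\le2c_0V(0)\Delta^2.$$

This contradicts the choice of $c_0$. ∎

**Lemma 2.2** (restricted invertibility; [16] with $\epsilon=1/2$). *Let $P\neq0$ be a symmetric $k\times k$ matrix with $0\preceq P\preceq I$. Then $P$ has a principal submatrix of order at least $\lfloor\mathrm{tr}P/4\rfloor$ whose eigenvalues are all at least $\mathrm{tr}P/(4k)$.*

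**Proof of Theorem 2.1.** For (i) and (ii) we use only the conclusion of Lemma 2.1. It persists when $\Omega(f)$ is replaced by $\Omega(f)+t\sum_xf(x)^2$ with $t>0$. There are finitely many lists, so the same choice works along a sequence $t\to0$, and domination passes to the limit. We may thus assume that $\Omega$ is definite.

Give $\mathcal H$ the inner product $\tau\Omega$, and let $\phi_x$ represent evaluation at $x$. For a list $x_1,\dots,x_k$, let $\Phi$ be the matrix with rows $\phi_{x_i}^\top$, and put

$$M=I+\Phi^\top\Phi,\quad M_i=M-\phi_{x_i}\phi_{x_i}^\top,\quad \ell_i=\phi_{x_i}^\top M_i^{-1}\phi_{x_i},\quad P=\Phi M^{-1}\Phi^\top.$$

The entry $x_i$ is dominated by the others exactly when $\ell_i\le1$. Moreover

$$P_{ii}=\frac{\ell_i}{1+\ell_i},\qquad\det M=(1+\ell_i)\det M_i,\qquad 0\preceq P\preceq I,\qquad P\preceq\Phi\Phi^\top.$$

(i) If all $\ell_i>1$, then $\mathrm{tr}P>k/2$. By Lemma 2.2, some $N$ entries have Gram matrix $G\succeq I/8$, and so are distinct points. Any $u\in[-1,1]^N$ is interpolated on them by some $h$ with $\tau\Omega(h)=u^\top G^{-1}u\le8N$. Then $\Omega(h)\le c_0\Delta$, contrary to Lemma 2.1.

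(ii) As in optimal design [8], choose $y_1,\dots,y_{k-1}$ to maximize $\det(I+\sum_j\phi_{y_j}\phi_{y_j}^\top)$. Append any $x$ as the $k$-th entry. Then $\det M_k\ge\det M_i$, so $\ell_k\le\ell_i$ for all $i$. By (i), $\ell_k\le1$.

(iii) Take $Y$ from (ii). Write $\tau\Omega(f,h)=(\Psi f,\Psi h)$, where $\Psi$ maps $\mathcal H$ linearly into a Euclidean space. By (6),

$$f(x)=\sum_jf(y_j)u_x(y_j)+(\Psi f,\Psi u_x),\qquad|\Psi u_x|\le1,\quad|\Psi f|^2\le\tau V(0).$$

Let $n=\lceil m\sqrt\Delta\rceil$, and let $\omega_1,\dots,\omega_n$ be i.i.d. standard Gaussian vectors, independent of $z$. Define $\tilde f(x)$ by replacing the last inner product with $\frac1n\sum_l(\Psi f,\omega_l)(\Psi u_x,\omega_l)$. For every $x$ and $z$,

$$E_\omega(\tilde f(x)-f(x))^2\le2\tau V(0)/n\le C\sqrt\Delta.$$

Since $\chi$ is Lipschitz, it suffices to prove (7) for $\tilde f$.

Given $\omega$, the function $\tilde f$ lies in a linear space of dimension less than $k+n$ that does not depend on $z$. The sets $\{(x,w):wh(x)>t\}$, with $h$ in that space and $t\in\mathbb R$, have VC dimension at most $k+n$. By the VC inequality (see [5]), their expected uniform deviation is at most $C\sqrt{(k+n)/m}\le C\Delta^{1/4}$. Finally, $\chi(w\tilde f(x))$ is an average of indicators of such sets. ∎

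## 3 The Approximation Error

We now show that correct signs force a margin. The function $V(t)+t$ tends to infinity at both ends and has derivative $-1$ at $0$. It therefore has a minimizer $b>0$, and

$$\delta:=V(0)-V(b)-b>0.$$

Let $s\ge2$ be a subgradient of $t\mapsto V(-t)$ at $b$. For all $t$,

$$V(t)\ge V(b)-(t-b)+\delta1_{\{t<0\}},\qquad V(-t)\ge V(-b)+s(t-b),\tag{10}$$

$$V(t)+V(-t)\ge2|t|,\qquad V(t)\ge V(0)(1-\chi(t)).\tag{11}$$

By (A) there is $f_1\in\mathcal H$ with $\|f_1-1\|_\infty+\Omega(f_1)\le\Delta$. Since $V$ is locally Lipschitz, comparing $f_z$ with $bf_1$ gives

$$\mathcal E_z(f_z)+\Omega(f_z)\le\mathcal E_z(b)+C\Delta\qquad\text{on }B.\tag{12}$$

**Theorem 3.1.** *There are $a,c,C$, depending only on $V$, with the following property. Assume (A) and $\Delta\log m\le c$. Then for every $g\in\mathcal G$ there are $f_g\in\mathcal H$ and $t_g\in\mathbb R$ such that*

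$$1\le g(x)(f_g(x)-t_g)\le a\quad(x\in X),\qquad\Omega(f_g)\le C\Delta.$$

*Moreover, $\gamma^a(\mathcal G)\le C\sqrt N$.*

We first treat sets of $O(N)$ points. Write $\mu(f)=\int f\,d\mu$.

**Lemma 3.1.** *There is $C_1\ge1$, depending only on $V$, and for each $L\ge1$ there is $c(V,L)>0$, such that the following holds under (A) when $\Delta\log m\le c(V,L)$. Let $g\in\mathcal G$ and $T\subset X$ with $|T|\le LN$. Let $\mu_+,\mu_-,\mu_0$ be probability measures on $T$, with $\mu_\pm$ supported in $\{g=\pm1\}$. Then some $f\in\mathcal H$ satisfies*

$$\mu_+(f)-\mu_-(f)=1,\qquad\mu_0(|f|)\le C_1,\qquad\Omega(f)\le C_1\Delta.$$

**Proof.** Put $\kappa=2s-1$ and $\eta=\delta/(4V(b)+4V(-b))$. Let $\mu_1$ be the average of $\mu_0$ and the uniform distribution on $T$. Define a measure $\sigma$ on $T\times W$ by

$$\sigma(\cdot,1)=\kappa\mu_++\mu_-+\eta\mu_1,\qquad\sigma(\cdot,-1)=2\mu_-+\eta\mu_1.$$

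Its mass $|\sigma|$ and the number $\mathcal E_\sigma(b)$ depend only on $V$. With $\beta(f)=\mu_+(f)-\mu_-(f)$, inequalities (10) and (11) give

$$\mathcal E_\sigma(f)-\mathcal E_\sigma(b)\ge-\kappa\beta(f)+\delta\mu_-\{f<0\}+\eta\mu_0(|f|)-\delta/4.\tag{13}$$

Choose $x_0$ with $g(x_0)=1$. Let $\rho_0$ give mass $s/(s+1)$ to $(x_0,1)$ and $1/(s+1)$ to $(x_0,-1)$. By (10), $\mathcal E_{\rho_0}(f)\ge\mathcal E_{\rho_0}(b)$ for every $f$.

We will fix $C_2\ge1$ and $0<\zeta\le1/2$ depending only on $V$. Put $\theta=C_2\Delta$ and

$$\rho=\theta\sigma+(1-\theta|\sigma|)\rho_0.$$

For small $c(V,L)$ we have $\theta|\sigma|\le1/2$, and $g$ is a Bayes rule of $\rho$.

Draw each sample point by first choosing one of the two components. The empirical measure then splits as $\hat\sigma+\hat\rho_0$. Consider three events.

1. $|\hat\sigma-\theta\sigma|\le\zeta\theta\sigma$ at every point of $T\times W$. Each such point has expected count at least $m\theta\eta/(2LN)\ge\eta/(2L\Delta)$. By Chernoff's bound, the event fails with probability at most $4Lm\exp(-\zeta^2\eta/(6L\Delta))$. This is at most $1/4$ for small $c(V,L)$.

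2. Both atoms of $\hat\rho_0$ have relative error at most $\zeta'=4\sqrt{(s+1)/m}$. By Chebyshev's inequality, this fails with probability at most $1/4$. Here $\zeta'\le C\Delta\le1$.

3. $\mu_-\{f_z<0\}\ge3/4$. By (1), $\theta E\mu_-\{f_z\ge0\}\le\Delta/100$, so this fails with probability at most $1/25$.

Fix a sample in all three events. It lies in $B$. Since $V\ge0$ and $b$ minimizes $\mathcal E_{\rho_0}$,

$$\mathcal E_{\hat\rho_0}(b)-\mathcal E_{\hat\rho_0}(f_z)\le2\zeta'\mathcal E_{\rho_0}(b)\le C\Delta.$$

Hence (12) yields

$$(1-\zeta)\theta\mathcal E_\sigma(f_z)+\Omega(f_z)\le(1+\zeta)\theta\mathcal E_\sigma(b)+C\Delta,$$

where $C$ does not depend on $C_2$, $\zeta$ or $L$. Consequently

$$\mathcal E_\sigma(f_z)-\mathcal E_\sigma(b)+\Omega(f_z)/\theta\le4\zeta\mathcal E_\sigma(b)+2C/C_2.$$

Fix $\zeta$ and $C_2$ so that the right side is at most $\delta/4$. By (13),

$$\kappa\beta(f_z)\ge\delta/4+\eta\mu_0(|f_z|)+\Omega(f_z)/\theta.$$

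Thus $f=f_z/\beta(f_z)$ satisfies $\mu_0(|f|)\le\kappa/\eta$ and $\Omega(f)\le4\kappa^2C_2\Delta/\delta$. ∎

**Proof of Theorem 3.1.** If $g$ is constant, take $f_g=0$ and $t_g=-g$. Otherwise consider quadruples $q=(x^+,x^-,x,\xi)$ with $g(x^\pm)=\pm1$, $x\in X$ and $\xi\in W$, and put

$$\Lambda_q(f)=f(x^+)-f(x^-)-\frac{\xi f(x)}{8C_1}.$$

Let $\mathcal F=\{f\in\mathcal H:\Omega(f)\le C_1\Delta\}$. We claim that for every distribution $\pi$ of $q$, some $f\in\mathcal F$ has $E_\pi\Lambda_q(f)\ge1/4$.

Take $Y$ from Theorem 2.1(ii). By (6), $\Lambda_q(f)=\langle f,v_q\rangle_Y$ with $\|v_q\|_Y\le3$. Sampling independently from $\pi$ (Maurey's argument), we find for any $n$ quadruples $q_1,\dots,q_n$ such that

$$v=E_\pi v_q-\frac1n\sum_iv_{q_i}\quad\text{satisfies}\quad\|v\|_Y\le\frac3{\sqrt n}.$$

In particular $\sum_j|v(y_j)|\le3\sqrt{k/n}$. So there is a probability measure $\nu$ on the points of $Y$ such that, for all $f$,

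$$\sum_j|v(y_j)f(y_j)|\le3\sqrt{k/n}\;\nu(|f|).$$

Apply Lemma 3.1 with $\mu_\pm$ the empirical measures of the points $x_i^\pm$, and with $\mu_0$ the average of $\nu$ and the empirical measure of the points $x_i$. The resulting $f\in\mathcal F$ satisfies $\frac1n\sum_i\Lambda_{q_i}(f)\ge3/4$ and

$$|\langle f,v\rangle_Y|\le6C_1\sqrt{k/n}+3\sqrt{C_1\tau\Delta/n}\le C\sqrt{N/n}.$$

Because $C_1$ does not depend on $L$, we can choose an integer $C_3$ such that $n=C_3N$ makes the last bound at most $1/2$, and then take $L=3C_3+8$. This proves the claim.

There are finitely many $q$, and $\mathcal F$ is convex. By the separation theorem, some $f\in\mathcal F$ has $\Lambda_q(f)\ge1/8$ for all $q$. This means

$$\beta:=\min_{g=1}f-\max_{g=-1}f\ge\frac18+\frac{\|f\|_\infty}{8C_1}.$$

Put $f_g=2f/\beta$, and let $t_g$ be the midpoint of $\min_{g=1}f_g$ and $\max_{g=-1}f_g$. Then $|t_g|\le\|f_g\|_\infty\le16C_1$ and $\Omega(f_g)\le256C_1\Delta$. The first assertion follows with $a=32C_1$.

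Finally, $f_g(x)-t_g=\langle f_g,u_x\rangle_Y-t_g$, and so

$$\gamma^a(\mathcal G)\le\sqrt{ka^2+256C_1\tau\Delta}+a\le C\sqrt N.\qquad∎$$

The condition on $\Delta\log m$ ensured that every point of $T$ was sampled often. At a fixed accuracy some points may be missed. We deal with this by choosing the dominating list at random.

**Theorem 3.2.** *There is $\Delta_1\in(0,\Delta_0]$, depending only on $V$, such that under (A) with $\Delta\le\Delta_1$, the number $\gamma^\infty(\mathcal G)$ is bounded in terms of $V$, $m$ and $N$ alone.*

**Proof.** Constant members of $\mathcal G$ add at most $1$ to $\gamma^\infty$, so we discard them. Put $\beta_0=b/V(0)\in(0,1)$ and $n=\lceil\Delta m\rceil\le2\Delta m$. Fix $\vartheta>0$, depending only on $V$, with

$$2\vartheta V(-b)\le\delta/2,\qquad2\vartheta\le\beta_0/8.$$

Let $\pi$ be any distribution of triples $(g,x^+,x^-)$ with $g\in\mathcal G$ and $g(x^\pm)=\pm1$. Let $\mu_g^\pm$ be the law of $x^\pm$ given $g$, chosen arbitrarily on $\{g=\pm1\}$ if $g$ has probability zero. Let $\bar\mu$ be the law of $x^+$. Draw $y_1,\dots,y_n$ independently from $\bar\mu$, and let $\nu$ be their empirical measure. Define $\rho_g\in\mathcal P(\mathcal G)$ by

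$$\rho_g(\cdot,1)=(1-2\vartheta)\mu_g^++\frac\vartheta2\nu,\qquad\rho_g(\cdot,-1)=\vartheta\mu_g^-+\frac\vartheta2\nu.$$

We couple samples $z_g\sim\rho_g^m$ as follows. Each index $i\le m$ independently receives a *type*, common to all $g$ and independent of the $y_j$:

- type $+$, with probability $1-2\vartheta$, produces a point from $\mu_g^+$ with label $1$;
- type $-$, with probability $\vartheta$, produces a point from $\mu_g^-$ with label $-1$;
- type $(j,w)$, with probability $\vartheta/(2n)$, produces $(y_j,w)$.

Put $f_g=f_{z_g}$ on $B$ and $f_g=0$ otherwise. In both cases

$$\mathcal E_{z_g}(f_g)+\Omega(f_g)\le V(0).\tag{14}$$

Finally draw $(g,x^+,x^-)\sim\pi$ independently of all this.

*Step 1: a gap between the classes.* By (1) and (A),

$$E\chi(f_g(x^-))\le\Delta/(100\vartheta).\tag{15}$$

We have $\mathcal E_{\rho_g}(b)\le V(b)+2\vartheta V(-b)\le V(0)-b-\delta/2$ and $P(B^c)\le2(1-\vartheta)^m$. For small $\Delta_1$, (12) therefore gives $E\mathcal E_{z_g}(f_g)\le V(0)-b$. By (11),

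$$E\,\frac1m\sum_i\chi(w_if_g(x_i))\ge\beta_0.$$

Applying (7) conditionally on $g$ and the $y_j$, we obtain

$$E\chi(f_g(x^+))\ge\beta_0-2\vartheta-C\Delta^{1/4}.\tag{16}$$

*Step 2: a dominating list common to all $g$.* Let $J$ be the set of $j$ for which both types $(j,1)$ and $(j,-1)$ occur. Let $Y=(y_j)_{j\in J}$, and let $D$ be the set of points dominated by $Y$. Markov's inequality gives

$$P(|J|<n/2)\le4\exp(-\vartheta/(4\Delta)).$$

Given $J$, the list $(Y,x^+)$ consists of $|J|+1$ i.i.d. points. Domination is preserved when a list is enlarged. So, by Theorem 2.1(i), fewer than $k$ entries of this list fail to be dominated by the remaining entries. By symmetry, $P(x^+\notin D\mid J)\le k/(|J|+1)$. Hence

$$P(x^+\notin D)\le16\Delta+4\exp(-\vartheta/(4\Delta)).\tag{17}$$

Put $Q(g,x)=1_D(x)f_g(x)$. For small $\Delta_1$, (15)–(17) give

$$E[\chi(Q(g,x^+))-\chi(Q(g,x^-))]\ge3\beta_0/4.\tag{18}$$

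*Step 3: a bounded factorization.* By (11) and (14), $\sum_{j\in J}|f_g(y_j)|\le mV(0)$. Therefore

$$\|f_g\|_Y\le R:=\sqrt{m^2V(0)^2+\tau V(0)}.$$

Using (6) on $D$ and $u_x=0$ off $D$, we get $\gamma_2(Q)\le R$.

Choose a polynomial $p(t)=\sum_ip_it^i$ with $|p-\chi|\le\beta_0/8$ on $[-R,R]$. The number $F=\sum_i|p_i|R^i$ depends only on $V$, $m$ and $N$. Let $A$ be the expectation of the matrix $p(Q)$, with $p$ applied entrywise. Then $\gamma_2(A)\le F$, and by (18),

$$E_\pi[A(g,x^+)-A(g,x^-)]\ge\beta_0/2.$$

Since $\pi$ was arbitrary, the minimax theorem gives a single $A$ with $\gamma_2(A)\le F$ and $A(g,x^+)-A(g,x^-)\ge\beta_0/2$ for all triples. Subtract from each row the midpoint of its gap, a number of modulus at most $F$, and multiply by $4/\beta_0$. This shows that $\gamma^\infty(\mathcal G)\le8F/\beta_0$. ∎

## 4 Proof of the Results

**Proof of Theorem 1.2.** Let $\mathrm{err}_m(\mathcal G)+\mathcal K(1)<\varepsilon\le c/\log m$. It suffices to prove $\gamma^a(\mathcal G)\le C\varepsilon\sqrt m$.

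Put $N=\lceil10^4\varepsilon^2m\rceil$, so that $100\varepsilon\le\Delta\le100\varepsilon+m^{-1/2}$. For small $c$ and large $m_0$, Theorem 3.1 applies on every finite subset of $X$. Thus $\gamma^a(\mathcal G)\le C\Delta\sqrt m$.

If $N\ge2$, then $\Delta\le150\varepsilon$. If $N=1$, take $f_1\in\mathcal H$ with $\|f_1-1\|_\infty+\Omega(f_1)\le\varepsilon$. Its multiples interpolate $-1$, $0$ and $1$ at a single point with penalty at most $4\varepsilon$, so Lemma 2.1 forces $c_0\Delta<4\varepsilon$. In both cases $\Delta\le C\varepsilon$. ∎

The upper bounds use the following standard estimate. Here $\xi_i$ are independent uniform signs.

**Lemma 4.1.** *Let $V=V_h$ and $\lambda>0$. Consider a normed space of functions in which $\|h\|_\infty\le\|h\|$ and, for all $x_1,\dots,x_m$,*

$$E\sup_{\|h\|\le1}\Big(\sum_i\xi_ih(x_i)\Big)^2\le4m.$$

*If $g$ is a Bayes rule of $\rho$, then every estimator $f_z=h_z+t_z$, with $h_z$ in that space and $t_z\in\mathbb R$, satisfies*

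$$E[\Re(\mathrm{sgn}f_z)-\Re(g)]\le E[\mathcal E_z(f_z)+\lambda\|h_z\|^2-\mathcal E_z(g)]+\frac9{\lambda m}+\frac2{\sqrt m}.$$

**Proof.** Let $\bar f$ be $f$ clipped to $[-1,1]$. Then $V_h(w\bar f)=1-w\bar f\le V_h(wf)$. By (1), the excess error of $f$ is at most $\mathcal E_\rho(\bar f)-\mathcal E_\rho(g)$. So it suffices to bound

$$E\sup_{f=h+t}[\mathcal E_\rho(\bar f)-\mathcal E_z(\bar f)-\lambda\|h\|^2].$$

We may require $|t|\le1+\|h\|$, since larger offsets produce no new $\bar f$. By symmetrization, this expectation is at most $E\sup[\frac2m\sum_i\xi_i\bar f(x_i)-\lambda\|h\|^2]$.

Composing with a 1-Lipschitz map does not increase a Rademacher average, even when a term independent of the signs is added inside the supremum (see [13]). We may therefore replace $\bar f$ by $f$. Put

$$U=\sup_{\|h\|\le1}\Big|\frac2m\sum_i\xi_ih(x_i)\Big|,\qquad U'=\Big|\frac2m\sum_i\xi_i\Big|.$$

The expectation is at most

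$$E\sup_{r\ge0}[r(U+U')+U'-\lambda r^2]=\frac{E(U+U')^2}{4\lambda}+EU'\le\frac9{\lambda m}+\frac2{\sqrt m}.\qquad∎$$

In particular, for a kernel with $K(x,x)\le1$, Tikhonov regularization with the hinge loss and an offset satisfies

$$\mathrm{err}_m(\mathcal G)\le\sup_{g\in\mathcal G}\mathcal K(g)+\frac9{\lambda m}+\frac2{\sqrt m}.\tag{19}$$

**Proof of Theorem 1.3.** Let $R>\gamma^{1+\varepsilon}(\mathcal G)$, so that $R>1$. Take a corresponding factorization with $\|u_x\|\le1$ and $\|v_g\|\le R$. For $K(x,x')=\langle u_x,u_{x'}\rangle$ we have $\mathcal K(g)\le\varepsilon+\lambda R^2$. Apply (19) with $\lambda=3/(R\sqrt m)$. ∎

**Proof of Theorem 1.1.** Let $m\ge4\Delta_1^{-2}$ and $N=\lfloor\Delta_1^2m\rfloor$, so that $\Delta_1/2\le\Delta\le\Delta_1$. If $\mathrm{err}_m(\mathcal G)+\mathcal K(1)<\Delta_1/200$, then Theorem 3.2 gives the same bound on every finite subset of $X$. Hence $\gamma^\infty(\mathcal G)<\infty$. This proves the last assertion and (i)⇒(ii).

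For (ii)⇒(iii) we use the kernel of [14]. Take $R>\gamma^\infty(\mathcal G)$ and vectors of norm at most $1$ with $g(x)\langle v_g,u_x\rangle\ge1/R$. Put

$$K(x,x')=\frac1{2-\langle u_x,u_{x'}\rangle}=\sum_{i\ge0}2^{-i-1}\langle u_x,u_{x'}\rangle^i,\qquad p_n(t)=t\sum_{j<n}\binom{2j}j\Big(\frac{1-t^2}4\Big)^j.$$

The full series defining $p_n$ sums to $\mathrm{sgn}\,t$ for $0<|t|\le1$. Hence

$$|p_n(t)-\mathrm{sgn}\,t|\le R^2e^{-n/R^2}\qquad(1/R\le|t|\le1).\tag{20}$$

The degree of $p_n$ is less than $2n$, and the moduli of its coefficients sum to at most $2^n$. So $h(x)=p_n(\langle v_g,u_x\rangle)$ has $\|h\|_K^2\le16^n$. Taking $n=\lfloor\log_{16}\lambda^{-1/2}\rfloor$ gives (iii) with $r=1/(6R^2)$.

For (iii)⇒(iv), rescale $K$ and apply (19) with $\lambda=m^{-1/2}$. The implication (iv)⇒(i) is immediate. ∎

The first corollary shows that a class of VC dimension one can defeat every kernel. It also shows that prescribed centers, as in [15], can fail where the sample centers of [18] succeed.

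**Corollary 4.1.** *Let $\mathcal T=\{\mathrm{sgn}(\cdot-t):t\in\mathbb R\}$, and let $\mathcal T_n$ be its restriction to $n\ge2$ points. Let $V$ be any loss and $m\ge m_0$.*

*(i) If $\log n\le\sqrt m/\log m$, then*

$$e_m(\mathcal T_n,V)\ge c\,\frac{\log n}{\sqrt m},\qquad e_m(\mathcal T_n,V_h)\le C\,\frac{\log n}{\sqrt m}.$$

*(ii) $e_m(\mathcal T,V)\ge c$.*

*(iii) Use (3) with the hinge loss, an offset, $K(x,y)=1_{\{x\ge y\}}$, $\lambda=m^{-2/3}$ and the sample centers $y_j=x_j$. Then the expected excess error is at most $19m^{-1/3}$ for every $\rho\in\mathcal P(\mathcal T)$.*

**Proof.** By [6], the best margin of $\mathcal T_n$ has order $1/\log n$. Decomposing intervals into dyadic ones gives $\gamma^1(\mathcal T_n)\le C\log n$. So (i) and (ii) follow from Theorems 1.1–1.3.

For (iii), use Lemma 4.1 with the total variation norm on the span of the functions $K(\cdot,y)$. Its moment condition follows from Doob's maximal inequality, and $\|f_\alpha\|^2\le m\|\alpha\|_2^2$.

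Let $\ell=\lceil m^{2/3}\rceil$. Take offset $-1$, and put coefficient $2/\ell$ on the $\ell$ smallest sample points with $g=1$. If there are fewer than $\ell$ such points, take all coefficients zero. This function has values in $[-1,1]$ and differs from $g$ at no more than $\ell$ sample points. Its objective exceeds $\mathcal E_z(g)$ by at most $2\ell/m+4\lambda m/\ell\le8m^{-1/3}$. Lemma 4.1 completes the proof. ∎

**Corollary 4.2.** *Let $V$ be any loss and $m\ge m_0$.*

*(i) Let $\mathcal G$ consist of $n$ distinct parity functions on $\{-1,1\}^d$. Then*

$$e_m(\mathcal G,V)\ge c\min\{\sqrt{n/m},\,1/\log m\},\qquad e_m(\mathcal G,V_h)\le8\sqrt{n/m}.$$

*(ii) Let $\mathcal G$ be the class of disjunctions of $d$ Boolean variables. Then $e_m(\mathcal G,V)\ge c/\log m$ whenever $m\le2^{c\sqrt d}$, although $\gamma^\infty(\mathcal G)\le2d+1$.*

**Proof.** (i) The vectors $u_x=(g(x))_g/\sqrt n$ give $\gamma^1(\mathcal G)\le\sqrt n$. Conversely, suppose $g(x)\langle v_g,u_x\rangle\ge1$ with $\|u_x\|\le1$ and $\|v_g\|\le R$. For uniform $x$ we have $\|E\,g(x)u_x\|\ge1/R$ for each $g$. Bessel's inequality gives $n/R^2\le1$. So $\gamma^a(\mathcal G)=\sqrt n$ for all $a$, and (4) and (5) apply.

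(ii) Twice the number of true literals, minus one, gives the margin bound. Now suppose that $A$ witnesses $\gamma^a(\mathcal G)<R$. By (20) with $a$ in place of $R$, for some $n=n(a)$ the matrix $p_n(A/a)$ is entrywise within $1/6$ of $(g(x))$. Its norm $\gamma_2$ is at most $2^nR^{2n}$. A Johnson–Lindenstrauss projection (see [2]) then gives an approximation within $1/3$ of rank at most $CdR^{4n}$.

By [9], a linear space that approximates every disjunction uniformly within $1/3$ has dimension at least $2^{c'\sqrt d}$ for large $d$, with an absolute $c'>0$. Hence $\gamma^a(\mathcal G)\ge2^{c\sqrt d}$ for large $d$, and (4) applies. For the remaining $d$, the stated range of $m$ is empty when $c$ is small. ∎

For comparison, minimizing the empirical misclassification error over a finite class $\mathcal G$ gives excess error $O(\sqrt{\log|\mathcal G|/m})$.
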